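# Fragile Equilibria: Purification under Correlated Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harsanyi's purification theorem explains mixed equilibria by small private payoff shocks that are independent across agents. We let bounded shocks be correlated through a common factor with finitely many values. In a generic finite game, a Nash equilibrium can be purified under all sufficiently weak correlation of this kind if and only if at most two agents randomize, which is also when it is an extreme correlated equilibrium. If three or more agents randomize, then for any bound on the strength of correlation, the equilibrium has a neighborhood in which any correlated equilibrium using the same actions can displace it. For a suitable fixed distribution of shocks, that correlated equilibrium is the only limit outcome in the neighborhood as the shocks vanish. A mediator achieves the same local selection with finitely many private messages and arbitrarily small bonuses.

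## 1 Introduction

The standard defense of mixed equilibria is due to Harsanyi (1973a). Agents do not toss coins. Each responds to a small payoff shock that only she observes, and her choice looks random to everyone else. In a generic game, every Nash equilibrium arises this way as the shocks vanish. The theorem takes the shocks to be independent. But firms buy inputs in the same markets and voters face the same weather, so one agent's shock usually says something about another's. Which equilibria keep their foundation when independence holds only approximately?

We show that, for shocks with a finite common factor, the answer generically depends only on the number of agents who randomize. Rudov, Sandomirskiy, and Yariv (2026), henceforth RSY, prove that a regular Nash equilibrium is an extreme point of the correlated equilibrium polytope exactly when this number is at most two. They interpret equilibria with more randomization as fragile. Their result supplies alternatives to such an equilibrium but does not remove it: whatever signals agents receive, ignoring them remains an equilibrium. We prove that their threshold is also the point at which purification breaks down, and that beyond it the alternatives can replace the Nash equilibrium.

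To see what is at stake, note that agents who act on correlated shocks can predict one another. The gain from prediction does not shrink with the shocks, so it eventually outweighs them. Purification therefore requires agents to respond to their shocks in a way that hides everything payoff-relevant from their opponents. Two randomizing agents can always do so. With three, information can be arranged so that some types influence the rest of the game while feeling no influence in return. These types follow their shocks, however small, and everyone else must adjust.

**Purification.** Section 3 considers bounded shocks that are independent conditional on an unobserved state with finitely many values. Theorem 1 shows that, in a generic game, a Nash equilibrium survives all sufficiently weak correlation of this form if and only if at most two agents randomize. As in Harsanyi's theorem, values are private and the distribution of shocks stays fixed while their scale goes to zero.

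**Selecting Correlated Equilibria.** Section 4 describes what can take the place of an equilibrium with three or more randomizing agents. By Theorem 2, in a generic game, any sufficiently close correlated equilibrium that uses the same actions can be made the only limit outcome in a neighborhood of the Nash equilibrium. A mediator can therefore locally replace the Nash equilibrium by a small step toward one of the improvements found by RSY, at arbitrarily small cost.

**Construction.** Section 5 explains the method. Indifference conditions turn a signal distribution into a circuit that carries actions forward and incentives backward. The two directions are governed by different agents' payoffs. With three randomizing agents and generic payoffs, the backward flow can be canceled exactly while the forward flow is kept.

**Summing up.** In generic games, extremality is the exact condition for purification to be robust to weak correlation through a finite factor. The negative results use distributions tailored to the game, and the selection they deliver is local.

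### Related literature

Purification is due to Harsanyi (1973a). Govindan, Reny, and Robson (2003) give a short proof, and Morris (2008) surveys the area. Bhaskar, Mailath, and Morris (2008) exhibit failures in repeated games, whose normal forms are not generic. Carlsson and van Damme (1993) and Morris and Shin (2005) show how the correlation of types separates purification from global games in binary-action coordination problems. Selection in global games relies on types becoming almost perfectly correlated, whereas our correlation is fixed and can be arbitrarily weak. Radner and Rosenthal (1982) and Milgrom and Weber (1985) study a different question: replacing mixed strategies by pure ones within a given Bayesian game.

Kajii and Morris (1997) ask which equilibria survive rare but large changes in payoffs, letting the information structure vary as the perturbation vanishes. In that setting, Hoshino and Ui (2026) use forced mixing along a chain of types to eliminate a potential maximizer. Weinstein and Yildiz (2007) select any rationalizable action by perturbing higher-order beliefs. Theorem 2 is a local result in their spirit, with uniformly small shocks and a fixed common prior. Monderer and Tennenholtz (2004) implement correlated equilibria through promises that are not paid in equilibrium but may be large. Our bonuses are small at every action profile.

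The geometry of correlated equilibria (Aumann, 1974) that we build on is that of RSY; see also Draisma, Hoyer, and Portakal (2026). The idea of computing with indifference conditions comes from Datta (2003) and Daskalakis, Goldberg, and Papadimitriou (2009). They design payoffs so that influence runs in one direction. Here payoffs are given, and one-way influence has to come from the signals. Obtaining it uses central polynomials of matrices (Formanek, 1972; Razmyslov, 1973).

## 2 Model

A game $\Gamma$ has agents $i=1,\dots,n$, finite action sets $A_i$, and utilities $u_i\colon A\to\mathbb R$, where $A=\prod_iA_i$. A property holds in a **generic game** if it holds on an open set of utility profiles whose complement has Lebesgue measure zero. Distances between distributions are measured in the $\ell^1$ norm.

Let $\nu$ be a Nash equilibrium with support $S=\prod_iS_i$. An agent with $|S_i|\ge2$ is a **mixer**, and we label the mixers $1,\dots,k$. Write $e_a$ for the point mass at $a$, and let

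$$V_i=\Big\{x\in\mathbb R^{S_i}:\sum_ax(a)=0\Big\},\qquad V=V_1\oplus\dots\oplus V_k .$$

We extend utilities multilinearly to signed vectors. Agents whose arguments are omitted play $\nu$, and a dot marks the argument of a linear functional. Thus $J_{ij}x_j=u_i(\cdot,x_j)\in V_i^*$ is the change in $i$'s incentives when $j$ shifts her strategy by $x_j$. These blocks, with $J_{ii}=0$, form a map $J\colon V\to V^*$.

The equilibrium is **regular** if $J$ is invertible and no action outside $S_i$ is a best response to $\nu_{-i}$. In a generic game all equilibria are regular (Harsanyi, 1973b). RSY (Theorem 1) show that a regular equilibrium is an extreme point of the set of correlated equilibria if and only if $k\le2$.

**Correlated shocks.** Agent $i$ receives a shock $\theta_i\in\mathbb R^A$. The joint law $P$ of the shocks is a **factor distribution** if

$$P=\sum_{\omega\in\Omega}\lambda_\omega\,P_1^\omega\otimes\dots\otimes P_n^\omega ,$$

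where $\Omega$ is finite, the positive weights $\lambda_\omega$ sum to one, and each $P_i^\omega$ has a density and bounded support. It is **$\eta$-weak** if its density with respect to the product of its marginals $P_i$ lies in $[1-\eta,1+\eta]$. Independent shocks correspond to $\eta=0$.

In the Bayesian game $\Gamma_\varepsilon(P)$, agent $i$ observes only $\theta_i$ and has utility $u_i(a)+\varepsilon\theta_i(a)$. The **outcome** of an equilibrium is the induced distribution on $A$. We call $\nu$ **approachable under $P$** if the games $\Gamma_\varepsilon(P)$ have equilibria whose outcomes converge to $\nu$ as $\varepsilon\to0$. We call $\nu$ **robustly purifiable** if, for some $\eta>0$, it is approachable under every $\eta$-weak factor distribution.

## 3 A Characterization of Robustly Purifiable Equilibria

Under independent shocks, Harsanyi's theorem treats all regular equilibria alike. Correlation separates them.

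**Theorem 1.** *In a generic game, a Nash equilibrium is robustly purifiable if and only if at most two agents randomize. Equivalently, it is robustly purifiable if and only if it is an extreme correlated equilibrium.*

The "if" direction holds in a stronger form.

**Proposition 1.** *Let $\nu$ be a regular Nash equilibrium with at most two mixers. There is $\eta>0$ such that, for every $\eta$-weak factor distribution $P$ and all small $\varepsilon$, the game $\Gamma_\varepsilon(P)$ has a pure equilibrium whose outcome is within $O(\varepsilon)$ of $\nu$. In a two-agent game, this holds for every factor distribution.*

The proof is in Appendix A. Its idea is that a factor distribution lets each mixer's beliefs depend on only finitely many moments of the other's strategy. We treat these moments as prices. For any small target for agent 1's moments, there are prices of order $\varepsilon$ at which her best response meets the target. Since $J_{12}$ is invertible, agent 2 can supply those prices with moments of order $\varepsilon$. The same holds with the roles reversed, and a fixed point completes the argument. The bound $\eta$ serves only to keep non-mixers from learning enough to change their actions.

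The "only if" direction follows from the next section.

## 4 Selecting Correlated Equilibria

Any limit of equilibrium outcomes of $\Gamma_\varepsilon(P)$ is a correlated equilibrium of $\Gamma$. If correlation is weak and the limit is near $\nu$, it is also supported in $S$ (Lemma A.2). With three mixers, these are locally the only restrictions on what can replace $\nu$.

**Theorem 2.** *In a generic game, let $\nu$ be a Nash equilibrium with at least three mixers, and let $\eta>0$. There is an open neighborhood $U\subseteq\Delta(A)$ of $\nu$ with the following property. For every correlated equilibrium $\mu\in U$ supported in $S$, there are an $\eta$-weak factor distribution $P$ and a constant $C$ such that, for all small $\varepsilon>0$:*

1. *$\Gamma_\varepsilon(P)$ has a pure equilibrium with outcome in $U$;*
2. *every equilibrium outcome of $\Gamma_\varepsilon(P)$ that lies in $U$ is within $C\varepsilon$ of $\mu$.*

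The proof is in Appendix B. The neighborhood is chosen before $\mu$, and the second statement covers mixed as well as pure equilibria.

To deduce the rest of Theorem 1, suppose $k\ge3$. By RSY, $\nu$ is the midpoint of two distinct correlated equilibria, both necessarily supported in $S$. So $U$ contains a correlated equilibrium $\mu\ne\nu$ supported in $S$. Under the corresponding $P$, equilibrium outcomes stay bounded away from $\nu$. Since $\eta$ is arbitrary, $\nu$ is not robustly purifiable.

The construction can also be read as a mediator's scheme.

**Corollary 1.** *Let $\nu$, $U$, and $\mu$ be as in Theorem 2. There is a distribution over finitely many private messages, some of which designate an action, with the following property. If an agent is paid $\varepsilon$ for taking the action that her own message designates, then for all small $\varepsilon>0$, $\mu$ is an equilibrium outcome and is the only one in $U$.*

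Suppose that a correlated equilibrium $\mu'$ supported in $S$ has higher welfare than $\nu$, or Pareto dominates it. Then so does $\mu=(1-t)\nu+t\mu'$, which lies in $U$ for small $t>0$. The improvements in the proofs of RSY's Propositions 1 and 2 are supported in $S$. A mediator can thus replace $\nu$ by a better outcome, and nothing close to $\nu$ remains an equilibrium.

## 5 Construction of the Shocks

Consider first three mixers with two actions each, so that the $J_{ij}$ are numbers. Let $\xi$ and $x$ be the deviations from $\nu$ of a type of agent $j$ and a type of agent $l$. A type of the third agent $i$, whom we call a *watcher*, considers the first of these types slightly more likely than usual and the second slightly less likely. She is indifferent only if $J_{il}x=J_{ij}\xi$. So $x$ copies $\xi$ with the factor $J_{ij}/J_{il}$.

The watcher's own action matters to both types. If outside incentives press on $x$, she must shift to keep $x$ indifferent, and this passes the pressure back to $\xi$ with the factor $J_{ji}/J_{li}$. Now relay $\xi$ around the triangle of agents, to another type $x$ of the original agent. The action is multiplied by

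$$\Lambda=\frac{J_{21}J_{13}J_{32}}{J_{12}J_{31}J_{23}},$$

and the returning pressure by $1/\Lambda$. The combination $x-\xi/\Lambda$ therefore equals $(\Lambda-1/\Lambda)\xi$, and pressure applied to this combination never reaches $\xi$. Unless $\Lambda^2=1$, the type $\xi$ influences others and is left free to follow her shock. With two mixers there is no triangle.

For general supports we also let watchers observe products of two deviations.

**Circuits.** A circuit has finitely many **inputs** $z$, each owned by a mixer $j$ and ranging over $V_j$, and **layers** $x^1,\dots,x^L\in V$. A **wire** is an input or a component $x_j^\ell$, the latter owned by $j$. Each layer has a finite list of **terms** $(\lambda,i,\xi,\xi')$. Here $\lambda\in\mathbb R$, $i$ is a mixer, and $\xi,\xi'$ are inputs or wires of earlier layers, with owners $j,l$ such that $i,j,l$ are distinct.

The **value** of a layer at $z$, and its **feedback** in a direction $\dot z$, are defined recursively by

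$$Jx^\ell=\sum_{\text{terms}}\lambda\,u_i(\cdot,\xi,\xi'),\qquad 
J^\top\dot x^\ell=\sum_{\text{terms}}\lambda\big[u_j(\cdot,\dot\xi,\xi')+u_l(\cdot,\xi,\dot\xi')\big].\tag{1}$$

In both sums the dot is in agent $i$'s position, so each summand lies in $V_i^*$. We also allow terms $(\lambda,i,\xi)$ with one wire, which contribute $\lambda u_i(\cdot,\xi)$ and $\lambda u_j(\cdot,\dot\xi)$, respectively.

An **output** $\phi$ owned by $i$ is a linear combination of wires owned by $i$. It has a value $\phi(z)$ and a feedback $\dot\phi(z)$, which is a linear map of $\dot z$. We call the output **silent** if $\dot\phi(z)=0$ for all $z$.

Outputs can be used in place of wires or inputs, and feedback then obeys the chain rule. If all agents had the same utility, feedback would be the derivative of the value, and silent outputs would be zero. Generically the opposite happens.

**Proposition 2.** *In a generic game, every Nash equilibrium with at least three mixers admits a circuit with one input $z_{ia}\in V_i$ and one silent output $\phi_{ia}$ owned by $i$, for each mixer $i$ and each $a\in S_i$, such that*

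$$\phi_{ia}(z^*)=e_a-\nu_i,\qquad\text{where } z^*_{ia}=e_a-\nu_i .$$

The proof is in Appendix C. In the resulting Bayesian game, the input types feel no pressure, so small shocks send them to $z^*$. The outputs then act as copies of pure actions, and we correlate these copies according to $\mu$.

## 6 Discussion

The number of randomizing agents determines whether purification survives weak correlation through a finite factor. Three limits of the analysis suggest further questions.

First, Theorem 2 says nothing about equilibrium outcomes outside $U$, and $U$ shrinks with $\eta$. It would be valuable to know when selection can be made global.

Second, the distributions in Theorem 2 are designed for the game at hand. They refute a general purification theorem and they are available to a mediator, but we do not claim that they are typical.

Third, Proposition 1 uses the finiteness of the factor, and Theorem 2 uses genericity beyond regularity. We have not determined what happens with two mixers and arbitrary joint densities, or with three mixers in every regular equilibrium.

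## A Proofs Pertaining to at Most Two Mixers

We start with two lemmas that are also used in Appendix B. Since $\nu_i$ has full support on $S_i$, there is $c_0>0$ such that

$$\max_{a\in S_i}\langle e_a-\nu_i,q\rangle\ge c_0|q|\qquad\text{for all }q\in V_i^*.\tag{2}$$

**Lemma A.1.** *Let $(\Theta,p)$ be an atomless probability space, and let $\phi_0,\dots,\phi_R$ be bounded functions that are linearly independent in $L^1(p)$. For $x\in V_i^{R+1}$ and bounded measurable $h\colon\Theta\to V_i^*$, let $Q(x,h)$ be the set of minimizers of*

$$\Psi(q)=\int\max_{a\in S_i}\Big\langle e_a-\nu_i,\sum_r\phi_rq_r+h\Big\rangle dp-\sum_r\langle x_r,q_r\rangle .$$

*There are $c,C>0$ such that, on $|x|\le c$, the correspondence $Q$ has a closed graph and nonempty convex values contained in the ball of radius $C\|h\|_\infty$. If $q\in Q(x,h)$, some measurable $\mathbf a\colon\Theta\to S_i$ attains the maximum almost everywhere and satisfies $\int\phi_r(e_{\mathbf a}-\nu_i)\,dp=x_r$ for all $r$. When $R=0$ and $\phi_0=1$, the constants depend only on $\nu_i$.*

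*Proof.* By (2) and linear independence, the integral at $h=0$ is at least $2c|q|$ for some $c>0$. For $|x|\le c$ and a constant $C_0$, it follows that $\Psi(q)\ge c|q|-C_0\|h\|_\infty$ and $\Psi(0)\le C_0\|h\|_\infty$. This gives existence and the bound. The function $\Psi$ is convex in $q$ and jointly continuous in $(q,x,h)$, which gives convex values and a closed graph.

At a minimizer, $x$ is a subgradient of the integral. The subgradients are the moment vectors of the mixed strategies that use only maximizers, since both sets are compact and convex and have the directional derivative as their support function. By Dvoretzky, Wald, and Wolfowitz (1951), finitely many moments of a mixed strategy on an atomless space can be matched by a pure strategy that almost surely uses only actions in its support. ∎

**Lemma A.2.** *For a regular $\nu$ there is $\eta_0>0$ with the following property. Let $P$ be an $\eta_0$-weak factor distribution and let $\varepsilon$ be small. If each agent's ex ante action distribution is within $\eta_0$ of $\nu_i$, then almost every type of each agent $i$ strictly prefers every action in $S_i$ to every action outside $S_i$.*

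*Proof.* A type's belief about $a_{-i}$ is within $\eta_0$ of the product of the others' ex ante distributions, and hence within $n\eta_0$ of $\nu_{-i}$. Actions outside $S_i$ are strictly worse against $\nu_{-i}$, and shocks are bounded. ∎

*Proof of Proposition 1.* If $k=0$, then $\nu$ is strict, and playing it regardless of the shocks is an equilibrium for small $\varepsilon$. The case $k=1$ is impossible because $J$ would be zero. So let $k=2$. Then $J_{12}$ and $J_{21}$ are invertible. Non-mixers will always take their actions in $\nu$.

The density of $(\theta_1,\theta_2)$ with respect to $P_1\otimes P_2$ is a finite sum of products of bounded functions, since $dP_i^\omega/dP_i\le1/\lambda_\omega$. Eliminating linear dependencies, write it as $\sum_{r=0}^R\phi_r(\theta_1)\psi_r(\theta_2)$, with each family bounded and linearly independent. For pure strategies $\mathbf a_1,\mathbf a_2$ with values in $S_1,S_2$, put

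$$x_r=\int\phi_r(e_{\mathbf a_1}-\nu_1)\,dP_1,\qquad y_r=\int\psi_r(e_{\mathbf a_2}-\nu_2)\,dP_2 .$$

Type $\theta_1$ believes that agent 2 plays $\nu_2+\sum_r\phi_r(\theta_1)y_r$. Her payoff, as a functional on $V_1$, is

$$\sum_r\phi_r(\theta_1)J_{12}y_r+h_1(y)(\theta_1),\qquad h_1(y)(\theta_1)=\varepsilon\,\theta_1\Big(\cdot,\nu_2+\sum_r\phi_r(\theta_1)y_r\Big).$$

Define $h_2(x)$ symmetrically, and let $Q_1,Q_2$ and a common $c$ be given by Lemma A.1. On $\{|x|\le c,|y|\le c\}$, consider the correspondence

$$(x,y)\mapsto\big\{(x',y'):\ (J_{12}y'_r)_r\in Q_1(x,h_1(y)),\ \ (J_{21}x'_r)_r\in Q_2(y,h_2(x))\big\}.$$

It has a closed graph and nonempty convex values of norm $O(\varepsilon)$. For small $\varepsilon$, Kakutani's theorem gives a fixed point. By Lemma A.1, there are pure strategies with moments $(x,y)$ that are best responses to each other among actions in $S$.

Every type of either mixer holds a belief within $O(\varepsilon)$ of $\nu_{-i}$, so her unused actions are strictly worse. Averaging beliefs shows that each mixer's ex ante distribution is $\nu_i+O(\varepsilon)$, and hence that the outcome is $\nu+O(\varepsilon)$. If there are non-mixers, take $\eta=\eta_0$ and apply Lemma A.2. ∎

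## B Proofs Pertaining to Selection

Fix a circuit from Proposition 2, and assume without loss that $\eta\le\eta_0$. Let $c>0$ be smaller than each $\nu_i(a)$ with $a\in S_i$, and smaller than the constants $c$ of Lemma A.1 for $R=0$, $\phi_0=1$. We choose constants $\kappa,M,\delta,s,\rho,\gamma\,$ in this order, none depending on $\mu$. The neighborhood will be $U=\{\mu':|\mu'-\nu|<s\rho\}$ with $\rho\le1$. We write $\mu=\nu+s\tau$, so that $|\tau|<\rho$.

### B.1 Signals and Shocks

Each mixer $i$ has a finite set of signals $T_i$, consisting of a *ground* signal $0$ and the signals in the table below. Let $p_i$ put mass $\delta$ on each non-ground signal and the remaining mass on $0$. For $\sigma_i\colon T_i\to\Delta(S_i)$, put $y_i=\sum_tp_i(t)\sigma_i(t)$ and attach a coordinate to each non-ground signal:

| Signal $t$ | Coordinate |
|---|---|
| reference | $v_i=y_i+\kappa(\sigma_i(t)-y_i)$ |
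| watcher, $\ell=0,\dots,L$ | $w_i^\ell=M(\sigma_i(t)-y_i)$ |
| layer, $\ell=1,\dots,L$ | $x_i^\ell=M(\sigma_i(t)-y_i)$ |
| input, $a\in S_i$ | $z_{ia}=\sigma_i(t)-y_i$ |
| follower, $a\in S_i$ | $f_{ia}=\sigma_i(t)$ |

Together with $y_i$, these coordinates determine $\sigma_i$. The input and follower signals indexed by $a$ **designate** $a$. All other signals are **passive**.

From now on $x^\ell$ is a coordinate, and $x^\ell(z)$ denotes the value computed by (1). Let $\hat e_{ia}=v_i+\phi_{ia}$, where $\phi_{ia}$ is evaluated as a linear combination of the coordinates $z$ and $x$.

Since $J$ is invertible, we can choose $\kappa\in(0,1)$ and $C$ such that every profile $v$ of mixed strategies on $S$ satisfies

$$|v-\nu|\le C\max_i|u_i(\cdot,v_{-i})|\qquad\text{whenever all }|v_i-\nu_i|\le3\kappa.\tag{3}$$

Choose $M$ so that $|x_i^\ell(z)|\le Mc/4$ whenever all $|z_{ia}|\le2$. Choose $\delta$ with $\delta|T_i|\le c/16$, which ensures that $|\sigma_i(0)-y_i|\le c/4$.

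For vectors with distinct owners, let $[\xi,\xi',\dots]$ be their tensor product with $v_j$ for every remaining mixer $j$. Define

$$\mathcal T=\sum_i[w_i^0]+\sum_{\ell=1}^L\Big(\sum_{\text{terms of }\ell}\lambda\,[w_i^\ell,\xi,\xi']-\sum_{i\ne j}[w_i^\ell,x_j^\ell]\Big),$$

$$\mathcal P=\sum_{a\in S}\tau(a)\Big(\sum_if_{ia_i}\otimes\bigotimes_{j\ne i}\hat e_{ja_j}-(k-1)\bigotimes_j\hat e_{ja_j}\Big),$$

omitting $\xi'$ in one-wire terms.

Each coordinate of agent $i$ is the integral of $\sigma_i$ against a signed measure on $T_i$. This measure has total mass one for $y,v,f$ and zero for $w,x,z$. Replacing every coordinate in $\mathcal T+\mathcal P$ by its measure gives a signed measure $p'$ on $\prod_iT_i$. Its total mass is zero, because every product in $\mathcal T$ contains a factor $w$ and $\sum_a\tau(a)=0$. Signals are drawn from $p=\bigotimes_ip_i+sp'$, so the outcome of $\sigma$ is

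$$\mu_\sigma=\bigotimes_iy_i+s(\mathcal T+\mathcal P).\tag{4}$$

Choose $s\le\min\{\kappa,\eta_0\}/2$ small enough that the following hold for all $|\tau|\le1$:

- $p$ is a probability distribution, and each signal has probability at least $\delta/2$;
- the density of $p$ with respect to the product of its marginals lies in $[1-\eta,1+\eta]$;
- $s|\mathcal T+\mathcal P|\le\kappa/2$ for all $\sigma$.

Number the signals of each mixer by distinct integers $\iota(t)$. Given her signal $t$, mixer $i$ has the shock

$$\theta_i(a')=3\iota(t)+\mathbf 1\{t\text{ designates }a'_i\}+\gamma\zeta_i(a'),$$

where $0<\gamma\le1$ and the $\zeta_i$ are independent of everything else and uniform on $[0,1]^A$. Non-mixers have independent uniform shocks. The constant $3\iota(t)$ makes the shock reveal the signal without affecting incentives. The resulting $P$ is an $\eta$-weak factor distribution whose state is the signal profile. For a strategy in $\Gamma_\varepsilon(P)$, we write $\sigma_i(t)$ for its action distribution conditional on $t$.

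### B.2 Incentives

Let $\Phi_t\in V_i^*$ be the derivative of $u_i(\mu_\sigma)$ with respect to $\sigma_i(t)$. It equals the probability of $t$ times the interim payoff from $u_i$ at $t$. For a non-ground signal $t$ of agent $i$, let $F_t\in V_i^*$ be the partial derivative of $u_i(\mathcal T+\mathcal P)$ with respect to the coordinate of $t$. We also index $F$ by that coordinate.

Write the coordinate of $t$ as $m_t\sigma_i(t)+n_ty_i$. Then $m_t>0$, and $n_t=0$ for followers. Differentiating (4) gives

$$\frac{\Phi_0}{p_i(0)}=u_i(\cdot,y_{-i})+s\sum_{t\ne0}n_tF_t,\qquad\Phi_t=\frac{\delta}{p_i(0)}\Phi_0+s\,m_tF_t\quad(t\ne0).\tag{5}$$

Let $\alpha$ be the maximum of $|\Phi_t|$ over passive signals. Let $E=(E_{ia})$, where $E_{ia}$ is the partial derivative of $u_i(\mathcal P)$ with respect to $\hat e_{ia}$. Constants in $O(\cdot)$ below do not depend on $\sigma,\tau,\rho,\gamma$, or $\varepsilon$. In particular, $E=O(\rho)$.

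Let $\sigma^*$ be the profile with $y=v=\nu$, $w=0$, $z=z^*$, $x^\ell=x^\ell(z^*)$, and $f_{ia}=e_a$. Its passive signals play within $c/4$ of $\nu_i$. At $\sigma^*$ we have $\hat e_{ia}=e_a$, so $\mathcal T=0$ and $\mathcal P=\tau$. Also $E=0$, because in $E_{ia}$ the $k-1$ products containing a follower cancel the last product of $\mathcal P$. Finally, $F_w=0$ by (1), and $F_v,F_x,F_z$ vanish because they are linear in $(w,E)$. Hence $\mu_{\sigma^*}=\mu$ and $\alpha=0$ at $\sigma^*$.

**Lemma B.1.** *Suppose that $|y_i-\nu_i|\le\kappa$ for all mixers. Then:*

*(a) $y=\nu+O(\alpha)$, $v=\nu+O(\alpha)$, $x^\ell=x^\ell(z)+O(\alpha)$, and $\Phi_t=O(\alpha)$ at every input signal.*

*(b) $w=O(\alpha+|E|)$.*

*(c) If all input signals play their designated actions, then the follower signal $t$ of agent $i$ that designates $a$ has*

$$\Phi_t=\sum_{a_{-i}}\mu(a,a_{-i})\,u_i(\cdot,a_{-i})+O(\alpha).$$

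*(d) If all follower signals do so as well, then $\sigma=\sigma^*+O(\alpha)$ and $\mu_\sigma=\mu+O(\alpha)$.*

*Proof.* By (5), $F_v$, $F_w$, and $F_x$ are $O(\alpha)$. All expressions below are polynomials in bounded coordinates.

(a) We have $F_{w_i^0}=u_i(\cdot,v_{-i})$ and $|v_i-\nu_i|\le3\kappa$, so (3) gives $v=\nu+O(\alpha)$. For $\ell\ge1$, it follows that

$$F_{w^\ell}=\sum_{\text{terms}}\lambda\,u_i(\cdot,\xi,\xi')-Jx^\ell+O(\alpha).$$

Induction on $\ell$ gives $x^\ell=x^\ell(z)+O(\alpha)$.

Now fix a unit direction $\dot z$, let $\dot\xi$ be the feedback of each wire $\xi$ at $z$, and consider the sum $\sum_\xi\langle\dot\xi,F_\xi\rangle$ over all wires. Each $F_\xi$ is computed with the utility of the owner of $\xi$. So layer $\ell$ of $\mathcal T$ contributes

$$\sum_{\text{terms}}\lambda\big[u_j(w_i^\ell,\dot\xi,\xi')+u_l(w_i^\ell,\xi,\dot\xi')\big]-\langle w^\ell,J^\top\dot x^\ell\rangle+O(\alpha),$$

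which is $O(\alpha)$ by (1). The contribution of $\mathcal P$ is $\sum_{i,a}\langle\dot\phi_{ia}(z)\dot z,E_{ia}\rangle$, which is zero because the outputs are silent. Since $F_x=O(\alpha)$ and $\dot z$ is arbitrary, $F_z=O(\alpha)$.

By (5), $\Phi_t=O(\alpha)$ at input signals and $u_i(\cdot,y_{-i})=O(\alpha)$. Then (3) gives $y=\nu+O(\alpha)$.

(b) Up to $O(\alpha)$, $F_{x^\ell}$ equals $-Jw^\ell$ plus terms linear in $E$ and in the $w^{\ell'}$ with $\ell'>\ell$. Likewise, $F_v$ equals $Jw^0$ plus terms linear in $E$ and in $w^1,\dots,w^L$. Backward induction on $\ell$ gives the bound.

(c) By (a), $z=z^*+O(\alpha)$. Proposition 2 then gives $\hat e_{ia}=e_a+O(\alpha)$, and so

$$F_{f_{ia}}=\sum_{a_{-i}}\tau(a,a_{-i})u_i(\cdot,a_{-i})+O(\alpha).$$

Multiply by $s$ and apply (5), noting that $s\tau=\mu-\nu$ and that $u_i(\cdot,\nu_{-i})$ vanishes on $V_i$.

(d) Now $f_{ia}$ and $\hat e_{ia}$ are both $e_a+O(\alpha)$, so $E=O(\alpha)$. By (a) and (b), every coordinate is within $O(\alpha)$ of its value at $\sigma^*$. ∎

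### B.3 Proof of Theorem 2

*Part 2.* Take an equilibrium with outcome in $U$, for small $\varepsilon$. By Lemma A.2, it uses only actions in $S$. By (4) and the choice of $s$, $|y_i-\nu_i|\le\kappa$, so Lemma B.1 applies. We have

$$\sum_{t\in T_i}\langle\sigma_i(t)-\nu_i,\Phi_t\rangle=u_i(\mu_\sigma)-u_i\big(\nu_i\otimes(\mu_\sigma)_{-i}\big).$$

The right side is linear in $\mu_\sigma$ and vanishes at $\nu$, so it is $O(\rho)$. Every action taken is within $2\varepsilon$ of a best response under $u_i$. By (2), each summand on the left is therefore at least $c_0|\Phi_t|-O(\varepsilon)$. Hence $\alpha=O(\rho+\varepsilon)$.

By parts (a) and (b) of Lemma B.1 and the choices of $M$ and $\delta$, each passive signal plays within $c/4+O(\rho+\varepsilon)$ of $\nu_i$. Fix $\rho$ so that this is less than $c$ for small $\varepsilon$. Each passive signal then uses every action in $S_i$ with positive probability. At such a signal, shocks change payoff differences by at most $\varepsilon\gamma$. Thus

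$$\alpha=O(\varepsilon\gamma).\tag{6}$$

By (6) and part (a), the designated action at an input signal is within $O(\varepsilon\gamma)$ of a best response under $u_i$. It also earns the bonus $\varepsilon$, while the noise is worth at most $\varepsilon\gamma$. For small $\gamma$, it is therefore strictly optimal. Part (c) now applies. Since $\mu$ is a correlated equilibrium, the designated action at a follower signal is also within $O(\varepsilon\gamma)$ of a best response under $u_i$, and so it too is strictly optimal. Part (d) gives $\mu_\sigma=\mu+O(\varepsilon)$.

*Part 1.* Fix the input and follower signals at their designated actions, and the non-mixers at their actions in $\nu$. Consider the polynomial map from the strategies of the passive signals to $(\Phi_t)_{t\text{ passive}}$. Its domain and target have equal dimension, and it vanishes at $\sigma^*$. By Lemma B.1(d), its derivative there is injective. So it has a continuous local inverse $q\mapsto\sigma^q$ on a closed ball around $0$. We shrink the ball so that passive signals play within $c$ of $\nu_i$ and $|y_i-\nu_i|\le\kappa$.

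Under $\sigma^q$, a type with passive signal $t$ maximizes $q_t+h_t^q(\zeta_i)$ over $S_i$. Here $h_t^q(\zeta_i)=\varepsilon\gamma\Pr(t)\,\zeta_i(\cdot,b_t^q)$, and $b_t^q$ is her belief about $a_{-i}$. Apply Lemma A.1 with $R=0$ and $\phi_0=1$ on the space of $\zeta_i$. The correspondence

$$q\mapsto\prod_{t\text{ passive}}Q\big(\sigma_i^q(t)-\nu_i,\ h_t^q\big)$$

has a closed graph and nonempty convex values of norm $O(\varepsilon\gamma)$. For small $\varepsilon$ it has a fixed point. There, each passive signal has a pure best response within $S_i$ whose distribution is $\sigma_i^q(t)$, and (6) holds.

With $\gamma$ small enough for this bound too, the argument of Part 2 shows that the designated actions are optimal within $S_i$. By Lemma B.1(d), the outcome is $\mu+O(\varepsilon)$, which lies in $U$ for small $\varepsilon$. Lemma A.2 rules out deviations outside $S$. ∎

*Proof of Corollary 1.* Let the messages be the signals drawn from $p$. This is the game above with $\gamma=0$, and Lemma A.2 and the proof of Part 2 apply unchanged. Now (6) reads $\alpha=0$, so every equilibrium outcome in $U$ equals $\mu$. At $\sigma^*$, passive signals are indifferent within $S_i$ and designated actions are strictly optimal. Thus $\sigma^*$ is an equilibrium. ∎

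## C Proofs Pertaining to Silent Outputs

The proof of Proposition 2 has two main steps. We first build outputs whose values stay on one line, whatever the inputs. We then build outputs whose feedback vanishes along that line. Composing the two gives silent outputs.

### C.1 Genericity Conditions

Let $k\ge3$ and $d_i=\dim V_i$, and label the mixers so that $d_1$ is largest. Invertibility of $J$ implies the polygon inequality $d_1\le\sum_{j\ne1}d_j$ (RSY, Lemma 2). Our first condition concerns only $J$.

**(G1)** For each $j\ne1$, the blocks $(J^{-1})_{j1}$ and $(J^{-\top})_{j1}$ map $V_1^*$ onto $V_j$. Also, $J_{23}\ne0$.

The next three conditions are imposed on every pair of mixers other than agent 1. To lighten notation, call the pair $2,3$, with $d_2\ge d_3$, and let $W=V_2\oplus V_3$. For $a\in V_2$ and $b\in V_3$, define $m(a,b)$, $m'(a,b)$, and $m''(a,b)$ as the $W$-components of

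$$J^{-1}u_1(\cdot,a,b),\qquad J^{-\top}u_2(\cdot,a,b),\qquad J^{-\top}u_3(\cdot,a,b),$$

with the dot in agent 1's position. Subscripts denote components. By (1), if $a$ and $b$ are outputs, then $m_2(a,b)$ and $m_3(a,b)$ are outputs, and their joint feedback is

$$m'(\dot a,b)+m''(a,\dot b).\tag{7}$$

**(G2)** The projections onto $V_2$ and $V_3$, together with the operators $w\mapsto m(w_2,b)$ and $w\mapsto m(a,w_3)$ for all $a,b$, generate the algebra $\operatorname{End}W$. So do the projections together with the operators $w\mapsto m'(w_2,b)$ and $w\mapsto m''(a,w_3)$.

Write $C(b)=m_2(\cdot,b)\in\operatorname{End}V_2$ and $R(a)=m_3(a,\cdot)\in\operatorname{End}V_3$.

**(G3)** The bilinear form $\operatorname{tr}C(b)C(b')$ is nondegenerate. If $b_0$ solves $\operatorname{tr}C(b_0)C(b)=\operatorname{tr}C(b)$ for all $b$, then the functionals $a\mapsto\operatorname{tr}R\big(C(b_0)^ra\big)$, $0\le r<d_2$, span $V_2^*$.

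Under (G2), each $m_j\colon V_2\otimes V_3\to V_j$ is onto. Otherwise its image, together with the other summand of $W$, would be a proper invariant subspace. Let $m_j^+$ be its Moore–Penrose right inverse in fixed bases. For $D=(D^2,D^3)\in\operatorname{End}V_2\times\operatorname{End}V_3$, put

$$(L'D)^j=m_j'\,(D^2\otimes I)\,m_j^+,\qquad(L''D)^j=m_j''\,(I\otimes D^3)\,m_j^+ .$$

**(G4)** The operators $I-L'$ and $I-L'-L''$ are invertible.

For the last condition, fix for each $j\ne1$ a nonzero vector $\beta_j$ owned by a mixer other than $1$ and $j$. Fix also $\beta\in V_3$ with $J_{23}\beta\ne0$, chosen from a fixed basis. Put

$$x_0=(J^{-1})_{12}J_{23}\beta,\qquad Bx=\sum_{j\ne1}(J^{-1})_{1j}\,u_j(\cdot,x,\beta_j)\quad(x\in V_1).$$

**(G5)** The vectors $B^rx_0$, $0\le r<d_1$, span $V_1$.

**Lemma C.1.** *In a generic game, every Nash equilibrium with $k\ge3$ is regular and satisfies (G1)–(G5).*

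*Proof.* Fix $S$ and $\nu$, and decompose $\mathbb R^{S_i}=\mathbb R\nu_i\oplus V_i$. This gives linear coordinates on utilities. They include the first-order terms $u_i(\cdot)$, which vanish in equilibrium, the blocks $J_{ij}$, and the third-order terms, which are the restrictions of each $u_i$ to $V_i\times V_j\times V_l$.

Condition (G1) is the nonvanishing of a polynomial in $J$. Given $J$, each other condition is the nonvanishing of a polynomial in the third-order terms, after clearing denominators. We check that each of these polynomials is nonzero by an example.

*(G1).* Fix $j\ne1$ and let $d=\sum_id_i$. Match the basis of $V_j$ with $d_j$ basis vectors of $V_1^*$. We extend this to a matching of the bases of $V$ and $V^*$ that never matches $V_i$ with $V_i^*$. Hall's condition reduces to $2d_1\le d$, and to $2d_i+d_j\le d$ for $i\ne1,j$. The first is the polygon inequality, and the second follows from $d_i\le d_1$. The resulting permutation matrix $J$ has $(J^{-1})_{j1}$ onto. Its transpose serves for $J^{-\top}$.

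*(G2) and (G3).* By (G1), a generic $d_2$-dimensional subspace of $V_1^*$ is mapped bijectively to $V_2$ and onto $V_3$ by the blocks of $J^{-1}$. Let $u_1(\cdot,a,b)$ take values in this subspace. Then $m_2$ can be chosen freely, and $m_3=Gm_2$ for a surjection $G\colon V_2\to V_3$.

Choose bases $\bar b_s$ of $V_3$ and $\bar a_r$ of $V_2$ such that every $G\bar a_r$ has $\bar b_1$-coordinate $1$. With matrix units $E_{rs}$ and a small $t>0$, set

$$C(\bar b_1)=\operatorname{diag}(1,\dots,d_2),\qquad C(\bar b_s)=t(E_{1s}+E_{s1})\quad(2\le s\le d_3).$$

The trace form is diagonal and positive, and $b_0$ is a positive multiple of $\bar b_1$. Moreover, $\operatorname{tr}R(\bar a_r)=r+O(t)\ne0$. A Vandermonde determinant gives (G3).

For (G2), let $W_2\oplus W_3$ be a nonzero invariant subspace of the complexification of $W$. If $W_3$ contains some $b\ne0$, then $W_2$ contains the range of $C(b)\ne0$. So $W_2\ne0$ in any case. Being invariant under $C(\bar b_1)$, it contains some $\bar a_r$. Then $W_3$ contains $G\bar a_r$. The operator $C(G\bar a_r)=C(\bar b_1)+O(t)$ is invertible, so $W_2$ is the whole of $V_2$. Since $G$ is onto, $W_3$ is the whole of $V_3$. By Burnside's theorem, an algebra of complex matrices with no proper nonzero invariant subspace is the full matrix algebra. This gives the first half of (G2). For the second half, use the same example for $m'=m''$, with $J^{-\top}$ in place of $J^{-1}$.

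*(G4).* Take $m'=m''=0$.

*(G5).* The block $(J^{-1})_{12}$ is the transpose of $(J^{-\top})_{21}$, so it is injective and $x_0\ne0$. For any $B_0\in\operatorname{End}V_1$, choosing $u_j(\cdot,x,\beta_j)=J_{j1}B_0x$ gives $B=B_0$. Take $B_0$ with cyclic vector $x_0$.

Finally, consider the pairs $(u,\nu)$ such that $\nu$ has support $S$ and the first-order terms vanish. They form a semialgebraic set of the same dimension as the space of games, since the $d$ parameters of $\nu$ offset the $d$ equations. The pairs at which $J$ is invertible and some condition fails form a semialgebraic subset of smaller dimension. Projection and closure do not increase dimension (Bochnak, Coste, and Roy, 1998, Section 2.8). Excluding these sets for the finitely many supports, along with the games that have an irregular equilibrium, leaves a generic set. ∎

### C.2 Outputs Confined to a Line

Fix a pair $2,3$ as above. Consider inputs $z=(a_1,\dots,a_{d_2},b_1,\dots,b_{d_3})$ with $a_r\in V_2$ and $b_s\in V_3$. An **expression** is obtained from these inputs by taking linear combinations, projections, and the product $m$. Both components of an expression are outputs. Let $\mathcal F$ be the space of values of expressions, viewed as polynomial maps into $W$. Fix a point $z^\circ$ at which the inputs form bases of $V_2$ and $V_3$.

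**Lemma C.2.** *There is a nonzero scalar polynomial $\chi(z)$ such that $\chi(z)w\in\mathcal F$ for every $w\in W$.*

*Proof.* Let $\mathcal M$ be the real algebra of polynomial matrices generated by the two projections and by multiplication, via $m$, by members of $\mathcal F$. Then $\mathcal M\mathcal F\subseteq\mathcal F$. By (G2), the values of $\mathcal M$ at $z^\circ$ fill $\operatorname{End}W$. So $\mathcal M$ spans the full matrix algebra over the field $\mathbb R(z)$ of rational functions. Let $\mathcal C$ be the ring of polynomials $g$ with $gI\in\mathcal M$, and let $K\subseteq\mathbb R(z)$ be its field of fractions.

We first show that traces of members of $\mathcal M$ lie in $K$. This is a standard argument from the theory of polynomial identities (see Rowen, 1980). By Formanek (1972) and Razmyslov (1973), for every matrix size there is a multilinear polynomial in noncommuting variables whose values on matrices over a field of characteristic zero are scalar and not all zero.

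Fix all but one of its arguments at suitable members of $\mathcal M$. We obtain a nonzero $\mathbb R(z)$-linear functional $\ell$ on matrices with $\ell(\mathcal M)\subseteq\mathcal C$. The functionals $X\mapsto\ell(X_1XX_2)$, with $X_1,X_2\in\mathcal M$, have a common kernel that is a proper two-sided ideal of the matrix algebra, and hence zero. So they span its dual.

Choose a basis of the matrix algebra from $\mathcal M$, and a basis of the dual from these functionals. By Cramer's rule, every member of $\mathcal M$ has coordinates in $K$ with respect to the first basis. For $X\in\mathcal M$, left multiplication by $X$ therefore has a matrix with entries in $K$. Its trace is $(\dim W)\operatorname{tr}X$, so $\operatorname{tr}X\in K$.

Next, let $K\mathcal F$ be the $K$-span of $\mathcal F$, which is closed under $m$. Write the constant vector $b_0$ of (G3) as a combination of the inputs $b_s$ over $\mathbb R(z)$. The coefficients solve a nonsingular linear system with entries $\operatorname{tr}C(b_s)C(b_{s'})$ and right side $\operatorname{tr}C(b_s)$, all in $K$. Hence $b_0\in K\mathcal F$.

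For any $V_2$-valued $\phi\in K\mathcal F$, it follows that $\operatorname{tr}R(C(b_0)^r\phi)\in K$ for all $r$. By (G3), the coordinates of $\phi$ lie in $K$. Apply this to the inputs $a_r$ and invert their coordinate matrix: every constant vector $a\in V_2$ lies in $K\mathcal F$. Apply it next to $\phi=m_2(a,b_s)$ for constant $a$: the entries of $C(b_s)$ lie in $K$. Since $C$ is injective by (G3), so do the coordinates of $b_s$. Inverting their matrix gives $V_3\subseteq K\mathcal F$.

Thus $W\subseteq K\mathcal F$. Clearing denominators and using $\mathcal C\mathcal F\subseteq\mathcal F$ gives $\chi$. ∎

### C.3 Canceling Feedback along the Line

Give the inputs degree $1$, and let $m$ add degrees. An expression $\phi$ that is homogeneous of degree $N$ satisfies $\phi(tz)=t^N\phi(z)$ and, by (7), $\dot\phi(tz)=t^{N-1}\dot\phi(z)$.

**Lemma C.3.** *For all large $N$ and every $w\in W$, there is an expression $\phi$ of degree $N$ with $\phi(z^\circ)=w$ and $\dot\phi(z^\circ)=0$.*

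*Proof.* All expressions in this proof are homogeneous and are evaluated at $z^\circ$. Since $m_2$ and $m_3$ are onto, every $w\in W$ is a value in every degree $N\ge1$. Call an expression *null* if its value is zero. The coordinates of a feedback are linear functionals of $\dot z$. Let $Y$ be the span of the coordinates of the feedbacks of all null expressions.

*Step 1: every expression of degree at least $2$ has feedback in $W\otimes Y$.* Fix a direction $\dot z$ annihilated by $Y$. In this direction, the feedback of an expression of degree $N$ depends only on its value. So it equals $D_N$ applied to the value, for some $D_N\in\operatorname{End}V_2\times\operatorname{End}V_3$. By (7),

$$D_{N+N'}\,m(a,b)=m'(D_Na,b)+m''(a,D_{N'}b).$$

Composing with the right inverses $m_j^+$ gives $D_{N+N'}=L'D_N+L''D_{N'}$ for all $N,N'\ge1$.

The differences $\Delta_N=D_{N+1}-D_N$ therefore satisfy $\Delta_{N+N'}=L'\Delta_N$. Taking $N=1$ shows that $\Delta_2,\Delta_3,\dots$ all equal one element $\Delta$. Taking $N=2$ gives $\Delta=L'\Delta$, so $\Delta=0$ by (G4). Hence $D_2,D_3,\dots$ all equal one element $D$, and $D=(L'+L'')D$. By (G4), $D=0$. This proves the claim.

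*Step 2: for large $N$, every element of $W\otimes Y$ is the feedback of a null expression of degree $N$.* Let $\psi$ be null. Multiply $\psi_2$ by an expression of any degree with value $b\in V_3$. The product is null, and by (7) its feedback is $m'(\dot\psi_2,b)$. In the same way we obtain $m''(a,\dot\psi_3)$.

Now let $X$ be a word in the second family of generators in (G2) that contains at least one operator other than a projection. By iteration, $X\dot\psi$ is the feedback of a null expression of any sufficiently large degree. Such words span a nonzero two-sided ideal of $\operatorname{End}W$, hence all of it. Finitely many words and finitely many $\psi$ therefore span $W\otimes Y$, which proves the claim.

To conclude, take an expression of large degree $N$ with value $w$. Subtract a null expression of degree $N$ with the same feedback. ∎

### C.4 Proof of Proposition 2

Assume (G1)–(G5), as Lemma C.1 permits, and fix a pair of mixers other than agent 1. By Lemma C.2, there are expressions whose values form the input profile $\chi(z)z^\circ$. Substitute them for the inputs of an expression $\phi$ from Lemma C.3. The composite has value $\chi(z)^Nw$. By homogeneity, $\dot\phi$ vanishes on the line $\mathbb Rz^\circ$, so by the chain rule the composite has zero feedback at every $z$.

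Pick a point $z'$ with $\chi(z')\ne0$. The vectors $z^*_{ia}$, $a\in S_i$, span $V_i$. We can therefore replace each input by a linear combination of the inputs $z_{ia}$ so that $z^*$ is sent to $z'$. Every mixer $j\ne1$ belongs to some pair, because $k\ge3$. Hence every vector of $V_j$ is the value at $z^*$ of a silent output.

By (1), a layer whose terms use only silent outputs is itself silent. Thus $x_0,Bx_0,B^2x_0,\dots$ are values at $z^*$ of silent outputs owned by agent 1. By (G5), they span $V_1$. Taking linear combinations, and placing the finitely many circuits side by side on the same inputs, gives the outputs $\phi_{ia}$. ∎
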